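\documentclass[pra,amsmath,amssymb,onecolumn]{revtex4}

\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{{\rm Tr}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A square-root law for the entanglement entropy of Fermi gases in deformed traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much the ground-state R\'enyi entropies of an interval can grow when the harmonic trap holding $N$ free fermions on a line is deformed. A deformation bounded by $M$ level spacings, $1\le M\le N/8$, adds at most a constant times $\sqrt M$, however rough it is. For large $M$ and a symmetric interval ending in the bulk, we construct potentials that attain this order. As a result, the leading logarithm given by random matrix theory survives every locally bounded deformation of size $o(\ln^2|x|)$, while for every $\delta>0$ a deformation of size $\delta\ln^2|x|$ can destroy it along a sequence of particle numbers. The same method shows that in any bounded potential the entropy of an interval of length $L$ is $O(\sqrt L)$, and that this order is optimal.
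\end{abstract}

\maketitle

\section{Introduction}

A logarithmically growing entanglement entropy is a standard signature of a one-dimensional gapless system \cite{CC,ECP}. For a region $A$ with reduced density matrix $\rho_A$, the quantities of interest are the R\'enyi entropies
\be
S_q=\frac1{1-q}\ln\Tr\rho_A^q,\qquad 0<q<\infty,
\ee
with the von Neumann entropy $S_1$ defined by continuity. Calabrese, Le Doussal and Majumdar \cite{CLM} used random matrix theory to study them for $N$ free fermions in the potential $x^2/2$. For $A=[-\ell,\ell]$, with $\zeta=\ell/\sqrt N$ fixed in $(0,\sqrt2)$, they predicted
\be
S_q=\frac16\Big(1+\frac1q\Big)\ln\big[N\zeta(2-\zeta^2)^{3/2}\big]+E_q+o(1),
\label{clm}
\ee
where $E_q$ is the constant of the homogeneous gas \cite{JK}. They obtained the leading term from the Gaussian fluctuations of the number $N_A$ of particles in $A$, through the relation \cite{CMV12}
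\be
S_q\simeq\frac{\pi^2}6\Big(1+\frac1q\Big)V_{N_A}
\label{ratio}
\ee
with the variance $V_{N_A}$.

These results have since been extended in several directions. Conformal field theory in curved space gives the analogue of Eq.~(\ref{clm}) for slowly varying traps \cite{DSVC}. For smooth potentials in the semiclassical limit, the leading term of the variance was proved by Deleporte and Lambert \cite{DL}, and that of every $S_q$ by Ma and Zheng \cite{MZ}. Without a trap, logarithmic laws have been proved for the homogeneous gas \cite{LSS}, for smooth periodic potentials \cite{PS}, and for bounded potentials of compact support \cite{MS}, while strong localisation gives an area law (see the survey \cite{PSh}). Faster growth occurs in specially designed lattice models. Examples are the volume law of the rainbow chain, whose couplings decay exponentially \cite{rainbow}, and the square-root laws of its random version \cite{Alba} and of some interacting chains \cite{MSh}. We are not aware of earlier work that determines the largest entropy allowed by the size of a potential alone.

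Here we settle this question up to constant factors, and so find how far the leading term of Eq.~(\ref{clm}) and the relation (\ref{ratio}) extend. Let $S_q(W)$ be the entropy in the trap $x^2/2+W(x)$. For fixed $q$ and $\zeta$, and for $M$ between a large constant and $N/8$, we prove
\be
c\sqrt M\ \le\ \sup_{|W|\le M}\big[S_q(W)-S_q(0)\big]\ \le\ C\sqrt M ,
\label{main}
\ee
with $c,C>0$ independent of $M$ and $N$. The square root has a simple origin. Each octave of energy, measured from the Fermi level, carries a bounded entropy. Apart from $O(\sqrt M)$ exceptional levels, a deformation of size $M$ can populate only $O(\sqrt M)$ new octaves. Conversely, it can create a rainbow of that many entangled pairs. For a trap that does not depend on $N$, the leading logarithm is therefore stable when $W=o(\ln^2|x|)$, and we show that this condition is optimal.

Section~\ref{sec2} decomposes the entropy into energy shells and gives a tool for counting levels. Section~\ref{sec3} proves the two sides of Eq.~(\ref{main}), derives the consequences for a fixed trap, and treats bounded potentials without a trap. Section~\ref{concl} contains a summary and open questions. An estimate near the turning points is placed in Appendix~\ref{appa}.

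\section{Free fermion gases and energy shells}
\label{sec2}

Let $H=-\frac12\partial_x^2+V(x)$ act on $L^2(\mathbb R)$, with $V$ real, measurable, locally bounded and bounded below. It is self-adjoint on its maximal domain. Let $P$ be its spectral projector on energies below the Fermi energy $\mu$, let $A$ be a bounded interval with characteristic function $I_A$, and put $C_A=I_API_A$. When $P$ has rank $N$, the nonzero eigenvalues $a_i$ of $C_A$ are those of the $N\times N$ overlap matrix of the occupied orbitals on $A$. In terms of these eigenvalues \cite{CMV11,CLM},
\be
S_q=\sum_ie_q(a_i),\qquad e_q(a)=\frac{\ln[a^q+(1-a)^q]}{1-q},\qquad V_{N_A}=\sum_ia_i(1-a_i).
\ee
We fix $q$ and set $p=\min(1,2q)$. All our lemmas and theorems about $S_q$ also hold for $V_{N_A}$, with the same proofs, if $e_q(a)$ is replaced by $a(1-a)$ and $p$ by $1$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $q$. We write $\|\psi\|_I$ for the norm in $L^2(I)$.

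\subsection{The entropy in terms of a commutator}

The self-adjoint operator
\be
Y=i[P,I_A]
\ee
is off-diagonal with respect to $I_A$. Its block $X=(1-I_A)PI_A$ satisfies $X^\dagger X=C_A-C_A^2$, so the nonzero eigenvalues of $Y$ are $\pm\sqrt{a_i(1-a_i)}$. Hence
\be
S_q=\Tr f(Y),\qquad f(y)=\tfrac12\,e_q\Big(\tfrac12+\sqrt{\tfrac14-y^2}\Big),
\ee
where we extend $f$ as a constant for $|y|\ge\frac12$. The function $f$ is even, bounded, nonnegative and absolutely continuous, with
\be
f(0)=0,\qquad |f'(y)|\le C|y|^{p-1}.
\label{fprime}
\ee
The derivative stays bounded at $|y|=\frac12$ because $e_q$ is analytic and even about $a=\frac12$.

For a compact operator $X$ with singular values $s_j(X)$, put $\nu(X)=\sum_js_j(X)^p$. Since $p\le1$, we have \cite{McC}
\be
\nu(X+X')\le\nu(X)+\nu(X'),\qquad \nu(BXB')\le\|B\|^p\|B'\|^p\,\nu(X).
\ee
The next estimate is a form of the known $L^{1/p}$ bound on the spectral shift function \cite{SSF}.

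\begin{lemma}\label{lem1}
For self-adjoint $X,X'$ of finite rank, $|\Tr f(X)-\Tr f(X')|\le C\nu(X-X')$.
\end{lemma}

\begin{proof}
We may work in finite dimension. If $X-X'$ has rank one and norm $s$, the two spectra interlace. The intervals joining corresponding eigenvalues then have disjoint interiors and total length $s$. By Eq.~(\ref{fprime}), the traces differ by at most $C\int_{-s/2}^{s/2}|y|^{p-1}dy\le Cs^p$. In general, add the rank-one spectral components of $X-X'$ one at a time.
\end{proof}

\subsection{Energy shells}

A smooth function of $H$ almost commutes with $I_A$, whatever the potential and the energy scale. The reason is a commutator of low rank, as in the theory of matrices with displacement structure \cite{BT}. For $\Lambda>0$ put $h=(H-\mu)/\Lambda$ and $U=(h-i)(h+i)^{-1}$.

\begin{lemma}\label{lem2}
Let $\varphi\in C_c^\infty(\mathbb R)$. With a constant depending only on $\varphi$ and $p$,
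\be
\nu([\varphi(h),I_A])\le C.
\label{shell}
\ee
If $h',U'$ are formed from a second Hamiltonian and Fermi energy, then
\be
\nu([\varphi(h)-\varphi(h'),I_A])\le C\|U-U'\|^{p/2}.
\label{shelldiff}
\ee
\end{lemma}

\begin{proof}
Let $\psi=(h+i)^{-1}F$. If $\psi$ and $\psi'$ vanish at both ends of $A$, then $I_A\psi$ lies in the domain of $H$ and $(h+i)I_A\psi=I_AF$. These are four linear conditions on $F$, so $[U,I_A]$ has rank at most four. As $U$ is unitary, the Leibniz rule gives $\nu([U^m,I_A])\le8|m|$ for all $m\in\mathbb Z$.

In the variable $(t-i)/(t+i)$, the function $\varphi(t)$ is smooth on the unit circle. Thus $\varphi(h)=\sum_m\hat\varphi_mU^m$ with rapidly decreasing coefficients, and the left side of Eq.~(\ref{shell}) is at most $8\sum_m|m||\hat\varphi_m|^p$.

Call $X$ the commutator in Eq.~(\ref{shelldiff}). The same series gives $\|X\|\le C\|U-U'\|$. Equation~(\ref{shell}) with exponent $p/2$ gives $\sum_js_j(X)^{p/2}\le C$. Therefore $\nu(X)\le C\|X\|^{p/2}$.
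\end{proof}

Fix smooth even functions $\chi,\xi\ge0$ with $\chi^2+\xi^2=1$, such that $\chi(t)=1$ for $|t|\le\frac12$ and $\chi(t)=0$ for $|t|\ge1$. From now on the energy scales $\Lambda$ and $\epsilon$ are integer powers of two. Define
\be
\chi_\Lambda=\chi\Big(\frac{H-\mu}\Lambda\Big),\qquad \xi_\Lambda=\xi\Big(\frac{H-\mu}\Lambda\Big),\qquad Y_\Lambda=i[\xi_\Lambda^2P,I_A].
\ee
The operator $Y_\Lambda$ involves only occupied states at distance at least $\Lambda/2$ from $\mu$. It vanishes if $V\ge\mu-\Lambda/2$ everywhere. Moreover
\be
Y_\Lambda-Y_{2\Lambda}=i[\varphi(h),I_A],\qquad \varphi(t)=\big[\chi(t/2)^2-\chi(t)^2\big]\,\mathbf 1_{t<0},
\label{octave}
\ee
and this $\varphi$ is in $C_c^\infty$. Summing Eq.~(\ref{shell}) over octaves gives
\be
\nu(Y_\epsilon-Y_\Lambda)\le C\ln(\Lambda/\epsilon),\qquad \epsilon\le\Lambda.
\label{octaves}
\ee
The states close to $\mu$ and those far from it contribute additively.

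\begin{lemma}\label{lem3}
If $P$ has finite rank, then for every $\epsilon$
\be
\big|S_q-\Tr f(\chi_\epsilon Y\chi_\epsilon)-\Tr f(Y_\epsilon)\big|\le C .
\ee
\end{lemma}

\begin{proof}
The map $T\psi=(\chi_\epsilon\psi,\xi_\epsilon\psi)$ is an isometry into $L^2\oplus L^2$, so $S_q=\Tr f(TYT^\dagger)$. The four blocks of $TYT^\dagger$ are $BYB'$ with $B,B'\in\{\chi_\epsilon,\xi_\epsilon\}$, and
\be
BYB'=i[BPB',I_A]-i[B,I_A]PB'-iBP[B',I_A].
\ee
The last two terms have bounded $\nu$, since $\chi$ and $1-\xi$ are in $C_c^\infty$. For the off-diagonal blocks the first term also has bounded $\nu$, since $\chi\xi\mathbf 1_{t<0}\in C_c^\infty$. For $B=B'=\xi_\epsilon$ the first term is $Y_\epsilon$. Hence $\nu(TYT^\dagger-\chi_\epsilon Y\chi_\epsilon\oplus Y_\epsilon)\le C$, and Lemma~\ref{lem1} applies.
\end{proof}

\subsection{Levels close to the Fermi energy}
\label{counting}

When the spectrum is discrete, let ${\cal N}(\epsilon)$ be the number of levels in $[\mu-\epsilon,\mu+\epsilon]$. Suppose that $\|\psi\|\le R\|(H-\mu)\psi\|$ for all $\psi$ in the domain that obey $r$ given linear conditions. Then
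\be
{\cal N}(\epsilon)\le r\qquad\text{for }\epsilon<1/R,
\label{principle}
\ee
since otherwise a nonzero combination of these levels would obey the conditions and violate the inequality. Bourgain and Klein \cite{BK} used this argument to prove log-H\"older continuity of the density of states, a property that goes back to Craig and Simon \cite{CS}. We need a version adapted to a varying local momentum $k(x)$.

\begin{lemma}\label{lem4}
Let $k>0$ be smooth on a compact interval $I$, and put $B=k^2-k^{1/2}(k^{-1/2})''+2(V-\mu)$. If $\psi$ is in the domain of $H$ and $\psi=\psi'=0$ at one end of $I$, then
\be
\|\psi\|_I\le2\Big(\int_I\frac{dx}k\Big)\exp\Big(\int_I\frac{|B|}k\,dx\Big)\,\|(H-\mu)\psi\|_I .
\ee
\end{lemma}

\begin{proof}
The functions $k^{-1/2}\exp(\pm i\int k)$ solve $y''+[k^2-k^{1/2}(k^{-1/2})'']y=0$. With $F=(H-\mu)\psi$, variation of constants from the given end $x_0$ yields
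\be
\psi(x)=\int_{x_0}^x\frac{\sin\int_{x'}^xk}{\sqrt{k(x)k(x')}}\,(B\psi-2F)(x')\,dx' .
\ee
Gronwall's inequality bounds $\sqrt k\,|\psi|$ by $2\exp(\int_I|B|/k)\int_I|F|/\sqrt k$. Apply the Cauchy--Schwarz inequality to the last factor, divide by $\sqrt k$, and take the norm on $I$.
\end{proof}

\section{Entanglement entropy for a deformed quadratic potential}
\label{sec3}

We now take $V=x^2/2+W$, where
\be
|W(x)|\le M\Big(1+\frac{x^2}N\Big),\qquad 1\le M\le\frac N8 .
\label{class}
\ee
This class contains all $W$ with $|W|\le M$, and the extra room will let us treat unbounded deformations. The harmonic Hamiltonian $H_0$ satisfies
\be
\|x^2\psi\|^2\le4\|H_0\psi\|^2+2\|\psi\|^2,
\label{rel}
\ee
so $H=H_0+W$ has the same domain as $H_0$. Its spectrum is discrete and simple. To describe the $N$-particle ground state we take $\mu$ strictly between the levels number $N$ and $N+1$. The potential lies between $\frac12(1\pm2M/N)x^2\pm M$, and the min--max principle gives
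\be
|\mu-N|\le4M .
\label{mu}
\ee
For $H_0$ we take the Fermi energy $N$, and we mark the associated operators by a superscript $0$. The spectrum of $H_0-N$ consists of half-integers, so $Y^0=Y^0_{1/2}$. Both $Y_\Lambda$ and $Y_\Lambda^0$ vanish for $\Lambda\ge4N$. In particular Eq.~(\ref{octaves}) gives $S_q(0)\le C\ln N$.

\subsection{Bounds for an arbitrary deformation}
\label{bounds}

For $M\le\Lambda\le4N$, Eq.~(\ref{rel}) gives $\|x^2(H_0-N+i\Lambda)^{-1}\|\le CN/\Lambda$. By the resolvent identity and Eqs.~(\ref{class}) and (\ref{mu}),
\be
\|U-U^0\|\le2\,\|(W+N-\mu)(H_0-N+i\Lambda)^{-1}\|\le CM/\Lambda .
\ee
Let $\Lambda_1$ be the power of two in $[M,2M)$. Applying Eq.~(\ref{shelldiff}) to each octave (\ref{octave}) with $\Lambda\ge\Lambda_1$, we find
\be
\nu(Y_{\Lambda_1}-Y^0_{\Lambda_1})\le C\sum_{m\ge0}2^{-mp/2}\le C.
\ee
For $\epsilon\le1$, Eq.~(\ref{octaves}) controls $Y_\epsilon-Y_{\Lambda_1}$ and $Y^0-Y^0_{\Lambda_1}$, so that $\nu(Y_\epsilon-Y^0)\le C\ln(2M/\epsilon)$. Lemmas~\ref{lem1} and \ref{lem3} now give
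\be
\big|S_q(W)-S_q(0)-\Tr f(\chi_\epsilon Y\chi_\epsilon)\big|\le C\ln\frac{2M}\epsilon,\qquad\epsilon\le1 .
\label{reduction}
\ee
The error does not depend on $N$ or $A$. The trace lies between $0$ and $C{\cal N}(\epsilon)$, because $f$ is nonnegative and bounded and $\chi_\epsilon$ has rank at most ${\cal N}(\epsilon)$.

It remains to count levels. Put
\be
Q=2N-x^2,\qquad D=M+N^{1/3},\qquad k=(Q^2+D^2)^{1/4},\qquad J=\{x:x^2\le2N+24M\}.
\label{kdef}
\ee
The function in Lemma~\ref{lem4} is $B=B_0+2(W+N-\mu)$, with $B_0=k^2-Q-k^{1/2}(k^{-1/2})''$. We show in Appendix~\ref{appa} that
\be
\int_J\frac{dx}k\le C,\qquad \int_J\frac{|B_0|}k\,dx\le CM .
\label{wkb}
\ee
On $J$ we have $x^2\le5N$ and $|W+N-\mu|\le10M$, so $\int_J|B|/k\le CM$.

Divide $J$ into $m=\lceil\sqrt M\,\rceil$ intervals, on each of which $\int|B|/k\le C\sqrt M$. Require $\psi=\psi'=0$ at their $m+1$ endpoints. Lemma~\ref{lem4} then gives $\|\psi\|_J\le e^{C\sqrt M}\|(H-\mu)\psi\|_J$. Outside $J$,
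\be
V-\mu\ge\Big(\frac12-\frac MN\Big)(2N+24M)-N-5M\ge2M\ge1 .
\ee
Since $\psi$ vanishes at the ends of $J$, integration by parts gives
\be
\|\psi\|_{\mathbb R\setminus J}\le\|(H-\mu)\psi\|_{\mathbb R\setminus J}.
\label{outside}
\ee
By Eq.~(\ref{principle}), there is an $\epsilon\le1$ with $\ln(1/\epsilon)\le C\sqrt M$ and ${\cal N}(\epsilon)\le2m+2$. We use Eq.~(\ref{reduction}) with this $\epsilon$ for an upper bound, and with $\epsilon=1$ for a lower bound. This proves our first main result.

\begin{theorem}\label{thm1}
For every $W$ satisfying Eq.~(\ref{class}) and every bounded interval $A$,
\be
-C\ln(2M)\le S_q(W)-S_q(0)\le C\sqrt M ,
\label{upper}
\ee
where $C$ depends only on $q$.
\end{theorem}

The interval is arbitrary, so this covers the bulk, intermediate and edge regimes of Ref.~\cite{CLM} at once.

\subsection{Deformations that attain the upper bound}
\label{constr}

Let $A=[-\ell,\ell]$ with $\ell=\zeta\sqrt N$ and $0<\zeta<\sqrt2$. We show that a deformation of size $n^2$ can act on the entropies as if it added $n$ prescribed eigenvalues to the overlap matrix.

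\begin{theorem}\label{thm2}
Fix $\zeta\in(0,\sqrt2)$ and $\alpha_*\in(0,\frac12]$. There is a constant $K=K(\zeta,\alpha_*)\ge1$ with the following property. Let $n\ge1$, $b\ge1$, $N\ge8Kbn^2$ and $\alpha_1,\dots,\alpha_n\in[\alpha_*,1-\alpha_*]$. Then there is a smooth $W$, supported in $[\ell/2,\sqrt{2N}]$ and with $|W|\le Kbn^2$, such that for every $q$
\be
\Big|S_q(W)-S_q(0)-\sum_{j=1}^ne_q(\alpha_j)\Big|\le C\big(ne^{-bp/2}+n^{1-p/2}+\ln b\big),
\label{implant}
\ee
with $C=C(q,\zeta,\alpha_*)$. The same bound holds for $S_q(W_0+W)$ in place of $S_q(W)$, if $W_0\in C_c^\infty(\mathbb R)$ is real, $|W_0|\le Kbn^2$, and $N\ge N_0(W_0,\zeta)$.
\end{theorem}

This gives the lower bound in Eq.~(\ref{main}). Indeed, take $\alpha_j=\frac12$, fix $b$ so that $Ce^{-bp/2}\le e_q(\frac12)/2$, and put $n=\lfloor\sqrt{M/(Kb)}\rfloor$.

The construction binds a row of states near the Fermi energy on each side of the point $\ell$, much as domain walls bind zero modes \cite{JR}. Their couplings decrease away from $\ell$, so they pair up across the cut as in the rainbow chain \cite{rainbow}. To keep exact control, we prescribe the solutions at the Fermi energy and read off the potential, following von Neumann and Wigner \cite{vNW}. In Steps 1 and 2 the constants depend only on $\zeta$. Afterwards they may also depend on $\alpha_*$, and in Step 5 on $q$.

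\medskip
{\it Step 1: the potential.} Put $\gamma=\frac12\min(\zeta,\sqrt2-\zeta)$ and $\Omega=[\ell-\gamma\sqrt N,\ell+\gamma\sqrt N]$. Divide $\Omega$ into cells of length $d=\gamma\sqrt N/(n+1)$. Counting away from $\ell$, call them $\Omega_1,\dots,\Omega_{n+1}$ on the right and $\Omega_{-1},\dots,\Omega_{-n-1}$ on the left. The left cells lie in $A$ and the right cells lie outside it. Let $x_i$ be the centre of $\Omega_i$. We call the middle half of a cell its plateau.

Let $y(\,\cdot\,;\theta)$ be the solution of $y''+Qy=0$ with $y(\ell)=N^{-1/4}\cos\theta$ and $y'(\ell)=N^{1/4}\sin\theta$. The Wronskian $\{y,z\}=yz'-y'z$ of the solutions with angles $\theta$ and $\theta'$ is $\sin(\theta'-\theta)$. On $\Omega$ we have $cN\le Q\le2N$ and $\int_\Omega|Q'|/Q\le C$. Since $(Qy^2+y'^2)'=Q'y^2$, the quantity $Ny^2+y'^2$ stays between $c\sqrt N$ and $C\sqrt N$. It follows that
\be
|y^{(m)}|\le CN^{(2m-1)/4}\quad(m=0,1,2),\qquad \|y\|_I^2\ge c|I|N^{-1/2},
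\label{ybounds}
\ee
for every interval $I\subset\Omega$ with $|I|\ge N^{-1/2}$. For the last bound, use $\|y'\|_I^2\le C(N\|y\|_I^2+N^{-1}\|y''\|_I^2)\le CN\|y\|_I^2$.

For $j\ge1$ define
\be
y_j=y(\,\cdot\,;j\pi/2),\qquad y_{-j}=y(\,\cdot\,;j\pi/2+\pi/4),\qquad z_{\pm j}=y_{\pm(j+1)} .
\ee
Then $\{y_i,z_i\}=1$ for every cell index $i$, and
\be
z_{\pm(j+1)}=-y_{\pm j},\qquad y_{-j}=\frac{y_j+z_j}{\sqrt2},\qquad y_j=\frac{y_{-j}-z_{-j}}{\sqrt2}.
\label{angles}
\ee
Fix an even function $\sigma\in C_c^\infty(-\frac12,\frac12)$ that equals $1$ on $[-\frac14,\frac14]$ and is nonincreasing on $[0,\frac12]$. Given heights $0\le h_i\le h_*$, with $h_*\ge1$, put $g_i(x)=h_i\sigma((x-x_i)/d)$. In $\Omega_i$ we amplify $y_i$ and damp $z_i$:
\be
\tilde y_i=\lambda e^{g_i}y_i,\qquad \tilde z_i=\lambda e^{-g_i}z_i,\qquad \lambda=(1-2g_i'y_iz_i)^{-1/2}.
\label{pump}
\ee
Assume that $\eta=h_*n/N$ is at most a small constant $c_0(\zeta)$. Then $d\sqrt N\ge2$ and $|g_i^{(m)}|\le C\eta N^{m/2}$ for $m=1,2,3$. By Eq.~(\ref{ybounds}), the derivative of order $m=0,1,2$ of $2g_i'y_iz_i$ is bounded by $C\eta N^{m/2}$. In particular $\frac12\le\lambda\le2$.

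The factor $\lambda$ makes $\{\tilde y_i,\tilde z_i\}=1$. The two functions therefore have no common zero and satisfy $\tilde y_i''\tilde z_i=\tilde y_i\tilde z_i''$. So both solve $\psi''=(2W-Q)\psi$, which is $(H_0+W-N)\psi=0$, for one smooth function $W$. This $W$ vanishes near the ends of each cell, and we set it to zero outside $\Omega$. With $\kappa_\pm=\lambda'/\lambda\pm g_i'$, differentiation of Eq.~(\ref{pump}) gives
\be
2Wy_i=2\kappa_+y_i'+(\kappa_+'+\kappa_+^2)y_i,\qquad 2Wz_i=2\kappa_-z_i'+(\kappa_-'+\kappa_-^2)z_i .
\ee
Here $|\kappa_\pm|\le C\eta\sqrt N$ and $|\kappa_\pm'|\le C\eta N$. The unit Wronskian forces $|y_i|+|z_i|\ge cN^{-1/4}$ at every point. Hence
\be
|W|\le C\eta N=Ch_*n .
\label{Wsize}
\ee

By Eq.~(\ref{pump}), the transfer matrix at energy $N$ across each cell is exactly the undeformed one. For any undeformed solution $y$, we write $\tilde y$ for the deformed solution on $\Omega$ that has the same Cauchy data at the cell boundaries. This map is linear, preserves Wronskians, and agrees with Eq.~(\ref{pump}).

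\medskip
{\it Step 2: the Fermi energy and the levels near it.} Let $H=H_0+W_0+W$, where $W_0$ may be zero. For $N\ge N_0(W_0,\zeta)$, the support of $W_0$ lies in $(-\ell/2,\ell/2)$, $\int|W_0|\le\sqrt N$, and $\|W_0(H_0-N)^{-1}\|<1$. To see the last point, let $\phi_1,\phi_2,\dots$ be the normalised Hermite functions. They tend to zero uniformly, so the squared Hilbert--Schmidt norm $\sum_m\|W_0\phi_m\|^2(m-\frac12-N)^{-2}$ tends to zero as $N\to\infty$.

Thus no level crosses the energy $N$ when $W_0$ is switched on linearly. None crosses it when the heights are then raised from zero, since the transfer matrix across $\Omega$ does not change. So $H$ has exactly $N$ levels below $N$ and none at $N$, and we may take $\mu=N$.

We claim that, for a power of two $\epsilon_0\le1$ depending only on $\zeta$,
\be
{\cal N}(\epsilon_0)\le2n+12 .
\label{count}
\ee
Take $J$ and $k$ from Eq.~(\ref{kdef}) with $M=1$. Impose $\psi=\psi'=0$ at $\ell$, at the ends of $\Omega$ and at the ends of $J$. Impose also $\{\psi,\tilde z_i\}(x_i)=0$ for each of the $2n+2$ cells. These are $2n+12$ conditions. Put $F=(H-N)\psi$. Since $k\ge\sqrt N$ on the support of $W_0$, Lemma~\ref{lem4} and Eqs.~(\ref{wkb}) and (\ref{outside}) give $\|\psi\|_{\mathbb R\setminus\Omega}\le C\|F\|_{\mathbb R\setminus\Omega}$.

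On a segment $I=[x_j,x_{j+1}]$ with $1\le j\le n$, write $\psi=\{\psi,\tilde z_j\}\tilde y_j+\{\tilde y_j,\psi\}\tilde z_j$. The first coefficient vanishes at $x_j$ and has derivative $2F\tilde z_j$. The second vanishes at $x_{j+1}$, by Eq.~(\ref{angles}), and has derivative $-2F\tilde y_j$. Therefore
\be
\psi(x)=2\tilde y_j(x)\int_{x_j}^xF\tilde z_j+2\tilde z_j(x)\int_x^{x_{j+1}}F\tilde y_j .
\ee
On $I$ we have $|\tilde y_j|\le CN^{-1/4}e^{g}$ and $|\tilde z_j|\le CN^{-1/4}e^{-g}$, where $g=g_j-g_{j+1}$ is nonincreasing. In both terms the exponentials combine to a factor at most one. So $|\psi|\le CN^{-1/2}\int_I|F|$ and $\|\psi\|_I\le C\|F\|_I$.

The segments to the left of $\ell$ are treated in the same way. So are the four remaining half cells, with $g=g_i$: there the first coefficient vanishes at the centre $x_i$, and the second at the other end, where $\psi=\psi'=0$. Altogether $\|\psi\|\le C\|F\|$, and Eq.~(\ref{principle}) proves the claim.

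\medskip
{\it Step 3: the heights.} Define $r_j$ and a matrix $\Gamma_j$ by
\be
\alpha_j=\frac12\bigg(1+\frac{\sinh2r_j}{\sqrt{2+\sinh^22r_j}}\bigg),\qquad
\Gamma_j=\begin{pmatrix}e^{2r_j}&\sqrt2\\ \sqrt2&e^{-2r_j}\end{pmatrix},
\ee
and put $r_{n+1}=0$. We have $|r_j|\le C$ and $\det\Gamma_j=-1$. So $\Gamma_j$ has one eigenvalue of each sign, both of modulus between $c$ and $C$. Let $\Pi_j$ be the projector for the negative one. Its lower diagonal entry is $\alpha_j$.

The norm $w_i=\|\tilde y_i\|_{\Omega_i}$ is a continuous function of $h_i$ alone. By Eqs.~(\ref{ybounds}) and (\ref{pump}),
\be
c\,e^{h_i}n^{-1/2}\le w_i\le Ce^{h_i}n^{-1/2},\qquad \|\tilde z_i\|_{\Omega_i}\le C .
\label{norms}
\ee
Let $w_*$ be a large constant depending on $\zeta$ and $\alpha_*$, and take $h_*=C_1bn$ with $C_1$ large in terms of $w_*$, $\zeta$ and $\alpha_*$. By the intermediate value theorem we can choose heights in $[0,h_*]$ such that
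\be
w_{\pm j}=w_*e^{bj\pm r_j},\qquad 1\le j\le n+1 .
\label{weights}
\ee
Finally we take $K$ so large that $N\ge8Kbn^2$ implies $\eta\le c_0$, and that Eq.~(\ref{Wsize}) implies $|W|\le Kbn^2$. This fixes $W$, independently of $q$ and $W_0$.

\medskip
{\it Step 4: the entangled pairs.} Let $u_i$ equal $\tilde y_i/w_i$ on $\Omega_i$ and zero elsewhere. These functions are orthonormal. For $1\le j\le n$, let $\Gamma_j$ and $\Pi_j$ act on the plane ${\cal E}_j$ with ordered basis $(u_j,u_{-j})$. We show that every unit vector $u\in{\cal E}_j$ satisfies
\be
\|Pu-\Pi_ju\|\le Ce^{-b},\qquad \|\chi_{\epsilon_0}u-u\|\le Ce^{-b}.
\label{pairs}
\ee

Let $\Omega^{(j)}$ be the union of the cells with $|i|\le j$. Consider the integral operator $G$ from $L^2(\Omega^{(j)})$ to $L^2(\Omega^{(j+1)})$ with kernel
\be
G(x,x')=2\sqrt2\;\tilde y_{-j}\big(\min(x,x')\big)\,\tilde y_j\big(\max(x,x')\big).
\ee
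Since $\{\tilde y_j,\tilde y_{-j}\}=2^{-1/2}$, the derivative $\partial_xG$ jumps by $-2$ at $x=x'$. Hence $(H-N)Gu=u$ inside $\Omega^{(j+1)}$.

The kernel involves $\tilde y_{\pm j}$ only on $\Omega^{(j)}\cup\Omega_{\pm(j+1)}$. On that set Eq.~(\ref{angles}) gives
\be
\tilde y_{\pm j}=w_{\pm j}u_{\pm j}+2^{-1/2}w_{\mp j}u_{\mp j}+v_\pm,\qquad \|v_\pm\|\le Ce^{b(j-1)}.
\ee
Indeed, $v_\pm$ vanishes on $\Omega_{\pm j}$ and is a bounded multiple of the damped solution on $\Omega_{\mp j}$ and on $\Omega_{\pm(j+1)}$. On a cell with $|i|<j$ its norm is at most $w_i+C$, and these bounds sum to at most $Ce^{b(j-1)}$ by Eq.~(\ref{weights}).

If we drop $v_\pm$, the kernel becomes that of an operator on ${\cal E}_j$ with diagonal entries $2w_j^2$ and $2w_{-j}^2$, and off-diagonal entry $2\sqrt2\,w_jw_{-j}$. Bounding the remainder in Hilbert--Schmidt norm, we get
\be
\big\|G-2w_*^2e^{2bj}\,\Gamma_j\big\|\le Ce^{2bj-b}.
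\label{green}
\ee

It suffices to prove Eq.~(\ref{pairs}) when $u$ is an eigenvector of $\Gamma_j$, say with eigenvalue $t$. Put $\omega=(2w_*^2e^{2bj}t)^{-1}$. As $w_*$ is large, $|\omega|\le\epsilon_0/4$. Choose a smooth cutoff $0\le\vartheta\le1$ that equals one between the plateaux of $\Omega_{\pm(j+1)}$, vanishes beyond them, and obeys $|\vartheta^{(m)}|\le Cd^{-m}$ for $m=1,2$. Then $\Psi=\omega\vartheta Gu$ is in the domain of $H$, and $\|\Psi-u\|\le Ce^{-b}$ by Eq.~(\ref{green}). Moreover
\be
(H-N)\Psi=\omega\Big[u-\vartheta'(Gu)'-\tfrac12\vartheta''Gu\Big].
\ee
On the plateau of $\Omega_{\pm(j+1)}$, the function $Gu$ equals $e^{-h_{\pm(j+1)}}y_{\pm j}$ times a coefficient of modulus at most $Ce^{bj}$. By Eqs.~(\ref{ybounds}) and (\ref{norms}), the two cutoff terms in the bracket have norm at most
\be
Ce^{bj}e^{-h_{\pm(j+1)}}\big(\sqrt N/d\big)^{1/2}\le\frac{Ce^{bj}}{w_{\pm(j+1)}}\le Ce^{-b}
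\ee
there. Consequently
\be
\|(H-N-\omega)\Psi\|\le Ce^{-b}|\omega| .
\ee
By the spectral theorem, $u$ lies within $Ce^{-b}$ of the spectral subspace on which $H-N$ is strictly between $0$ and $2\omega$. On that subspace $\chi_{\epsilon_0}=1$, while $P=1$ if $t<0$ and $P=0$ if $t>0$. This proves Eq.~(\ref{pairs}).

\medskip
{\it Step 5: the entropy.} Let $\Pi=\bigoplus_j\Pi_j$ on ${\cal E}=\bigoplus_j{\cal E}_j$, extended by zero, and put
\be
Y_*=i[\Pi,I_A],\qquad Z=\chi_{\epsilon_0}Y\chi_{\epsilon_0}.
\ee
We have $I_Au_{-j}=u_{-j}$ and $I_Au_j=0$. So $Y_*$ preserves each ${\cal E}_j$, vanishes on ${\cal E}^\perp$, and satisfies $\Tr f(Y_*)=\sum_je_q(\alpha_j)$.

Equation~(\ref{pairs}) gives $\|(Z-Y_*)u_i\|\le Ce^{-b}$ for $1\le|i|\le n$. On ${\cal E}^\perp$ the squared Hilbert--Schmidt norm of $Z$ is at most that of $\chi_{\epsilon_0}$. By Eqs.~(\ref{count}) and (\ref{pairs}), the latter is
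\be
\Tr\chi_{\epsilon_0}^2-\sum_{1\le|i|\le n}\|\chi_{\epsilon_0}u_i\|^2\le12+Cne^{-b}.
\ee
Thus $\Tr(Z-Y_*)^2\le C(1+ne^{-b})$. The rank of $Z-Y_*$ is at most $4n+12$, so H\"older's inequality gives
\be
\nu(Z-Y_*)\le Cn^{1-p/2}(1+ne^{-b})^{p/2}\le C\big(n^{1-p/2}+ne^{-bp/2}\big).
\ee
The supports of $W_0$ and $W$ are disjoint, so Eq.~(\ref{reduction}) applies with $M=Kbn^2$ and $\epsilon=\epsilon_0$. Its error is at most $C(n^{1-p/2}+\ln b)$. Together with Lemma~\ref{lem1}, this proves Theorem~\ref{thm2}.

\subsection{A fixed trap: the threshold $W\sim\ln^2|x|$}

So far the deformation could depend on $N$. We now fix it and let $N$ grow. Call ${\cal M}:[0,\infty)\to(0,\infty)$ an {\it envelope} if it is nondecreasing and unbounded, and if ${\cal M}(x)/x^2$ is eventually nonincreasing and tends to zero.

\begin{theorem}\label{thm3}
Let ${\cal M}$ be an envelope, and let $A=[-\zeta\sqrt N,\zeta\sqrt N]$ with $0<\zeta<\sqrt2$.

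(a) If $|W(x)|\le{\cal M}(|x|)$, then $|S_q(W)-S_q(0)|\le C{\cal M}(\sqrt N)^{1/2}$ for all large $N$, with $C=C(q)$.

(b) For each $q$ there is a smooth $W$ with $|W(x)|\le{\cal M}(|x|)$ such that $S_q(W)-S_q(0)\ge c{\cal M}(\sqrt N)^{1/2}$ for infinitely many $N$, with $c=c(q,\zeta)>0$.

(c) Suppose ${\cal M}(x)/\ln^2x\to\infty$, and let $0<\alpha\le\frac12$. There are a smooth $W$ with $|W(x)|\le{\cal M}(|x|)$ and a sequence $N\to\infty$ along which $(N_A-\langle N_A\rangle)/\sqrt{V_{N_A}}$ converges in law to a standard Gaussian, while
\be
\frac{S_q}{V_{N_A}}\longrightarrow\frac{e_q(\alpha)}{\alpha(1-\alpha)}\qquad\text{for every }q .
\label{anyratio}
\ee
\end{theorem}

\begin{proof}
For large $N$, the bound in (a) implies Eq.~(\ref{class}) with $M={\cal M}(\sqrt N)$. So (a) follows from Theorem~\ref{thm1}.

For (b) and (c) we take $W=\sum_{m\ge1}W_m$. Here $W_m$ comes from Theorem~\ref{thm2}, with all $\alpha_j=\alpha$, parameters $N_m$ and $b_m$, and
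\be
n_m=\Big\lfloor\big(\zeta^2{\cal M}(\sqrt{N_m})/(4Kb_m)\big)^{1/2}\Big\rfloor .
\ee
The $b_m$ are fixed in advance, and the $N_m$ are chosen inductively. On the support of $W_m$ we have $x\ge\zeta\sqrt{N_m}/2$, so for large $N_m$
\be
|W_m(x)|\le\frac{\zeta^2}4{\cal M}(\sqrt{N_m})\le{\cal M}(x).
\ee
We take $N_m$ so large that this support lies to the right of the earlier ones, and that Theorem~\ref{thm2} applies with background $W_0=W_1+\dots+W_{m-1}$.

The sum of all later terms is bounded by $\tau x^2$, where $\tau\to0$ as $N_{m+1}\to\infty$. By Eq.~(\ref{rel}), its effect on the resolvent tends to zero in norm with $\tau$. So does its effect on the projector onto the lowest $N_m$ levels. We may therefore take $N_{m+1}$ so large that, at $N=N_m$, the later terms move each of the $N_m$ overlap eigenvalues by less than $e^{-N_m}$. Each $e_q$ is H\"older continuous, so Eq.~(\ref{implant}) holds for the full $W$ at $N=N_m$, up to an error $o(1)$.

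For (b), take $\alpha=\frac12$ and let $b_m$ be a large constant. For (c), take $b_m=m$ and require in addition $n_m\ge m\ln N_m$. The undeformed entropies and variance are $O(\ln N)$, so along $N_m$ we get $S_q/n_m\to e_q(\alpha)$ and $V_{N_A}/n_m\to\alpha(1-\alpha)$. Finally, $\langle e^{-sN_A}\rangle=\prod_i[1+(e^{-s}-1)a_i]$ \cite{CLM}, so $N_A$ has the law of a sum of independent Bernoulli variables. Its variance diverges, and the central limit theorem applies (compare Ref.~\cite{CL}).
\end{proof}

To compare with Eq.~(\ref{clm}), we recall that for the harmonic trap and fixed $\zeta\in(0,\sqrt2)$
\be
\frac{S_q}{\ln N}\to\frac16\Big(1+\frac1q\Big),\qquad \frac{V_{N_A}}{\ln N}\to\frac1{\pi^2}.
\label{leading}
\ee
For all $q>0$ this is Corollary 1.2 of Ref.~\cite{MZ}, with semiclassical parameter $1/(2N)$. None of our theorems relies on it.

If $W$ is locally bounded and $W=o(\ln^2|x|)$, then (a) applies with ${\cal M}(x)=C_\delta+\delta\ln^2(2+x)$ for every $\delta>0$. Hence Eq.~(\ref{leading}), and with it Eq.~(\ref{ratio}), holds in the deformed trap. On the other hand, for every $q$ and $\delta>0$, part (b) gives a smooth $W$ with
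\be
|W(x)|\le\delta\ln^2(2+|x|),\qquad \limsup_{N\to\infty}\frac{S_q(W)}{\ln N}\ge\frac16\Big(1+\frac1q\Big)+c\sqrt\delta .
\label{threshold}
\ee
So the threshold is exactly $\ln^2|x|$.

Above the threshold the logarithm can be lost altogether. If $|W|\le(1+|x|)^\beta$ with $0<\beta<2$, then $S_q=O(N^{\beta/4})$, and for some such $W$ this power is reached along a sequence. For $q=1$, the limit in Eq.~(\ref{anyratio}) takes every value in $[4\ln2,\infty)$. This is the whole range permitted by the general inequality $S_1\ge4\ln2\;V_{N_A}$ \cite{Klich}. Asymptotic normality of $N_A$ therefore puts no further restriction on this ratio, even in traps with $V(x)/x^2\to\frac12$.

\subsection{Bounded potentials without a trap}

The same tools give the largest possible violation of the area law in a bounded potential. Here $P$ may have infinite rank.

\begin{theorem}\label{thm4}
If $|V(x)-\mu|\le E$ for all $x$, then every interval $A$ of length $L$ satisfies
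\be
S_q\le C\big(1+L\sqrt E\big)^{1/2},
\label{sqrtL}
\ee
with $C=C(q)$. Conversely, for each $0<\delta\le\frac18$ there is a smooth $V$ with $|V|\le\delta$ such that, for $\mu=1$ and $A=[0,L]$, we have $S_q\ge c\sqrt{\delta L}$ along a sequence $L\to\infty$, with $c=c(q)>0$.
\end{theorem}

\begin{proof}
By scaling we may take $E=1$. Then $Y_2=0$, and Eq.~(\ref{octaves}) gives $\nu(Y_\epsilon)\le C\ln(2/\epsilon)$. Let $\Theta$ be the spectral projector of $H$ on $[\mu-\epsilon,\mu+\epsilon]$. Since $Y-Y_\epsilon=i[\chi_\epsilon^2P,I_A]$, we have $\nu(Y-Y_\epsilon)\le2\nu(I_A\Theta)$.

Divide $A$ into $m=\lceil\sqrt L\,\rceil$ equal pieces, each of length at most $m$. Lemma~\ref{lem4} with $k=1$ shows that $2m$ linear conditions imply $\|\psi\|_A\le R\|(H-\mu)\psi\|_A$, with $R=2me^{3m}$. Choose $\epsilon$ with $\frac14<R\epsilon\le\frac12$. For $\psi$ in the range of $\Theta$, impose these conditions on each of $\psi,(H-\mu)\psi,\dots,(H-\mu)^{r-1}\psi$. Iteration gives $\|\psi\|_A\le2^{-r}\|\psi\|$, and so $s_{2mr+1}(I_A\Theta)\le2^{-r}$ for all $r\ge0$. Hence $\nu(I_A\Theta)\le Cm$, and $S_q\le C\nu(Y)\le Cm$. This is Eq.~(\ref{sqrtL}).

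For the converse, repeat Steps 1, 3 and 4 of Sec.~\ref{constr} with $H_0$ replaced by $-\frac12\partial_x^2$, so that $Q=2N$. Take $\zeta=1$, $\alpha_j=\frac12$, a large constant $b$, and $N=\lceil Kbn^2/\delta\rceil$. The proof of the first estimate in Eq.~(\ref{pairs}) uses only the potential on $\Omega$. So, whatever the bounded potential elsewhere, an interval $A$ that contains the left half of $\Omega$ and ends at its centre has
\be
V_{N_A}=\tfrac12\Tr Y^2\ge\tfrac12\sum_{1\le|i|\le n}\|Yu_i\|^2\ge n\big(\tfrac12-Ce^{-b}\big)^2\ge n/8 .
\ee
Now multiply lengths by $\sqrt N$ and divide energies by $N$. The Fermi energy becomes $1$, the potential is bounded by $\delta$, and $\Omega$ has length at most $Cn^2/\delta$. Place the blocks with $n=2,4,8,\dots$ one after another on the positive axis. The centre $L$ of the block with parameter $n$ satisfies $L\le Cn^2/\delta$. Since $e_q(a)\ge c\,a(1-a)$, the claim follows.
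\end{proof}

\section{Conclusions}
\label{concl}

We have determined how large a deformation of the harmonic trap the random matrix description of the entanglement entropy tolerates at leading order. The main results are Eqs.~(\ref{upper}) and (\ref{implant}). They show that, for an interval ending in the bulk and for large $M\le N/8$, the greatest entropy gain from a deformation of size $M$ is of order $\sqrt M$. For a fixed trap this gives the threshold $\ln^2|x|$ of Eq.~(\ref{threshold}), and without a trap it gives the optimal bound (\ref{sqrtL}).

The extremal potentials are finely tuned, and they have to be. Take $\mu$ in the middle of the gap at the Fermi level, and $\epsilon$ below half that gap, in Eq.~(\ref{reduction}). The trace then vanishes, so an excess entropy much larger than $\ln(2M)$ requires a gap that is exponentially small in that excess.

Several questions remain open. We have not matched the constants in Eq.~(\ref{main}), nor shown that the logarithmic lower bound in Eq.~(\ref{upper}) is attained. Our fixed traps violate the logarithmic law along a sparse sequence of particle numbers, and the threshold for a violation at most values of $N$ may be much higher. The errors in our bounds are at least of order one, so they say nothing about the stability of the constant $E_q$. Finally, Lemmas~\ref{lem2} and \ref{lem4} are specific to one dimension, and it would be interesting to know what replaces the square root in higher dimensions.

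\appendix

\section{The local momentum near the turning points}
\label{appa}

We prove Eq.~(\ref{wkb}), in the notation of Eq.~(\ref{kdef}). All constants here are absolute. On $J$ we have $x^2\le5N$, and $k\ge|Q|^{1/2}$ everywhere. Substituting $x=t\sqrt N$ gives
\be
\int_J\frac{dx}k\le\int_{-\sqrt5}^{\sqrt5}\frac{dt}{|2-t^2|^{1/2}}\le C ,
\ee
which is the first bound.

For the second, note that $|Q|\ge\sqrt{2N}\,\big||x|-\sqrt{2N}\big|$. So for $s=3$ and $s=5$,
\be
\int_{\mathbb R}k^{-s}dx\le2\int_{\mathbb R}(2Nt^2+D^2)^{-s/4}dt\le CN^{-1/2}D^{1-s/2}.
\label{kint}
\ee
Where $Q\ge0$ we have $k^2-Q=D^2/(k^2+Q)\le D^2/k^2$. On the rest of $J$ we have $-24D\le Q<0$, so $k^2$ and $k^2-Q$ are both at most $CD$. Hence $|k^2-Q|\le CD^2/k^2$ throughout $J$.

Differentiating $k^{-1/2}=(Q^2+D^2)^{-1/8}$ twice gives
\be
|k^{1/2}(k^{-1/2})''|\le C\Big(\frac{Q'^2}{k^4}+\frac{|Q''|}{k^2}\Big)\le\frac{CN}{k^4}
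\ee
on $J$, because $Q'^2$ and $k^2$ are at most $CN$ there. With Eq.~(\ref{kint}) we obtain
\be
\int_J\frac{|B_0|}k\,dx\le C\big(N^{-1/2}D^{3/2}+N^{1/2}D^{-3/2}\big)\le C\big(1+M^{3/2}N^{-1/2}\big)\le CM ,
\ee
where we used $D=M+N^{1/3}$ and $1\le M\le N$.

\end{document}
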